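# AN ELEMENTARY PROOF OF WEAK SHARP MINIMALITY IN MULTICRITERIA LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yang showed that the weakly efficient set of a multicriteria linear program, when nonempty, is a set of weak sharp minima for both the natural residual and the gap function. We prove the two results together by one short argument. The only theorem used is that a continuous function attains its maximum on a nonempty compact set.

**Key words.** multicriteria linear programming, weak sharp minima, gap function, feasible direction

**AMS subject classifications.** 90C29, 90C31, 90C05

## 1. Introduction.

Let $C$ be a matrix with rows $c_1^T,\dots,c_m^T$, let $A$ be a matrix with rows $a_1^T,\dots,a_p^T$, and suppose that the polyhedron $X=\{x\in\mathbb R^n \mid Ax\le b\}$ is nonempty. It may be unbounded and need not have vertices. This note concerns the multicriteria linear program

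$$(\mathcal P)\qquad \begin{array}{ll}\min & Cx\\ \text{s.t.} & x\in X.\end{array}$$

A point $x\in X$ is *weakly efficient* if no $v\in X$ satisfies $c_i^Tv<c_i^Tx$ for all $i$. We write $E_w$ for the set of these points. Two measures of the failure of a point $y\in X$ to be weakly efficient are the *natural residual* and the *gap function*:

$$\operatorname{dist}(Cy\mid CE_w)=\inf_{z\in E_w}\|Cy-Cz\|,\qquad g(y)=\sup_{x\in X}\ \min_{1\le i\le m}c_i^T(y-x).$$

One calls $E_w$ a set of *weak sharp minima* for such a function if a constant multiple of the function bounds $\operatorname{dist}(y\mid E_w)$ for all $y\in X$.

Deng and Yang [1, Thms. 2.2 and 2.5] proved that a nonempty $E_w$ has this property for both functions. For the natural residual they combine the Arrow–Barankin–Blackwell decomposition of $E_w$ with Hoffman's lemma [5]. For the gap function they apply that result to the subproblems obtained by deleting criteria, which they link to $g$ through subdifferential optimality conditions. Weak sharp minimality has since been studied for piecewise linear problems [6, 11, 12]. For linear criteria on closed convex sets in Banach spaces, error bounds for a gap function have been characterized by linear regularity [7] and by descent and slope conditions [4]. Such characterizations leave a condition to be verified for $(\mathcal P)$.

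We prove both theorems of [1] from the definitions, without scalarization by weights, separation, duality, subproblems, the structure of $E_w$, or Hoffman's lemma. Finitely many directions suffice to improve all criteria at every point of $X\setminus E_w$, and one maximization over a compact set turns this fact into the global bound. The resulting constant does not depend on $b$, and Hoffman's lemma follows as a special case.

The ingredients have precedents. Common descent directions are standard in multicriteria algorithms [3]. Peña, Vera, and Zuluaga [9] express Hoffman constants through least-norm solutions of finitely many systems indexed by active sets and tangent cones, and our constant is of that kind. The maximization is a compact version of the argument behind Ekeland's principle [2]; see [8] for the closest abstract form and [10] for the related descent conditions of Takahashi and Hamel. The closest result for gap functions is Han's criterion [4, Thm. 6.3], which derives an error bound from uniformly negative directional derivatives. Here we need neither derivatives nor continuity of $g$. Our contribution is to assemble these ideas into a direct proof for $(\mathcal P)$.

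Throughout, $\|\cdot\|$ is the $l_\infty$ norm, and distances are measured in this norm, as in [1]. Vector inequalities are componentwise, $e$ is a vector of ones, and $[1,p]=\{1,\dots,p\}$. In [1] the supremum defining $g$ is written as a maximum; our proof does not use its attainment.

## 2. Weak sharp minima.

Polyhedrality enters only through the following lemma.

**LEMMA 2.1.** *There is a constant $\gamma>0$, depending only on $A$ and $C$, such that for every $x\in X\setminus E_w$ there are $d\in\mathbb R^n$ and $s>0$ with*

$$\|d\|\le\gamma,\qquad Cd\le -e,\qquad x+sd\in X.$$

*Proof.* For each $I\subset[1,p]$, including the empty set, consider the system

$$Cd\le -e,\qquad a_j^Td\le 0\quad\forall j\in I. \tag{1}$$

There are finitely many such systems. Pick one solution of each solvable system, and let $\gamma>0$ bound the norms of the vectors picked.

Given $x\in X\setminus E_w$, put $I=\{j\mid a_j^Tx=b_j\}$ and take $v\in X$ with $c_i^Tv<c_i^Tx$ for all $i$. A large positive multiple of $v-x$ solves (1), so a solution $d$ was picked for this $I$. The constraints in $I$ hold at $x+sd$ for every $s>0$. The others are strict at $x$, so they hold at $x+sd$ for small $s>0$. ∎

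### 2.1. Comparison of the two functions.

The next inequality shows that $g$ is finite and reduces the bound for the natural residual to the bound for $g$.

**PROPOSITION 2.2.** *If $E_w\ne\emptyset$, then $g(y)\le\operatorname{dist}(Cy\mid CE_w)<\infty$ for all $y\in X$.*

*Proof.* Let $x\in X$ and $z\in E_w$. Some index $k$ satisfies $c_k^Tx\ge c_k^Tz$, and therefore

$$\min_i c_i^T(y-x)\le c_k^T(y-z)\le\|Cy-Cz\|.$$

Take the supremum over $x$ and the infimum over $z$. ∎

### 2.2. Weak sharp minima for both functions.

We can now prove Theorems 2.2 and 2.5 of [1] in a single statement.

**THEOREM 2.3.** *If $E_w\neq\emptyset$, then, with $\gamma$ as in Lemma 2.1,*

$$\operatorname{dist}(y\mid E_w)\le\gamma\, g(y)\le\gamma\operatorname{dist}(Cy\mid CE_w)\qquad\forall y\in X. \tag{2}$$

*Proof.* The second inequality is Proposition 2.2. For the first, fix $y\in X$ and set

$$\varphi(x)=\min_i c_i^T(y-x),\qquad K=\{x\in X\mid \|x-y\|\le\gamma\varphi(x)\}.$$

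The set $K$ is closed and contains $y$. It is bounded because $\varphi\le g(y)<\infty$ on $X$. Hence the continuous function $\varphi$ attains its maximum over $K$ at some point $\bar x$.

Suppose that $\bar x\notin E_w$. Take $d$ and $s$ from Lemma 2.1 at $\bar x$, and let $z=\bar x+sd\in X$. Since $Cd\le-e$, we have $\varphi(z)\ge\varphi(\bar x)+s$, and so

$$\|z-y\|\le\|\bar x-y\|+s\|d\|\le\gamma\varphi(\bar x)+\gamma s\le\gamma\varphi(z).$$

Thus $z\in K$ and $\varphi(z)>\varphi(\bar x)$, a contradiction. Therefore $\bar x\in E_w$, and

$$\operatorname{dist}(y\mid E_w)\le\|\bar x-y\|\le\gamma\varphi(\bar x)\le\gamma g(y).\qquad ∎$$

The remaining comments are not needed for the proof.

*Note 1.* The note following Theorem 2.5 in [1] leaves open how the two functions are related. When $E_w\ne\emptyset$, they are equivalent up to a constant factor. Indeed, if $\|C\|$ denotes the operator norm, then $\operatorname{dist}(Cy\mid CE_w)\le\|C\|\operatorname{dist}(y\mid E_w)$, so (2) gives

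$$g(y)\le\operatorname{dist}(Cy\mid CE_w)\le\gamma\|C\|\,g(y)\qquad\forall y\in X.$$

The factor $\gamma\|C\|$ can be attained and can be arbitrarily large. For $X=\mathbb R_+$ and $Cx=(x,Mx)^T$ with $M\ge1$, we may take $\gamma=1$, while $E_w=\{0\}$, $g(y)=y$, and $\operatorname{dist}(Cy\mid CE_w)=My$.

*Note 2.* Hoffman's lemma [5] states that for each matrix $B$ there is a constant $H$ such that

$$\operatorname{dist}(y\mid P)\le H\|(By-h)_+\|\qquad\forall y\in\mathbb R^n$$

whenever $P=\{x\mid Bx\le h\}$ is nonempty, where $(\cdot)_+$ is the componentwise positive part. To recover it, apply Theorem 2.3 to the scalar problem of minimizing $t$ subject to $Bx-te\le h$ and $t\ge0$. Here $E_w=P\times\{0\}$, $g(x,t)=t$, and $\gamma$ depends only on $B$. Evaluating (2) at the feasible point $(y,\|(By-h)_+\|)$ gives the lemma.

Conversely, Hoffman's lemma and the attainment of finite optimal values in linear programming yield the first inequality in (2). The polyhedron $\{x\in X\mid Cx\le Cy-g(y)e\}$ consists of the maximizers of $\varphi$ over $X$, so it is nonempty and lies in $E_w$, and $y$ violates its inequalities by at most $g(y)$. That route leaves the work to two cited results, both of which the proof above avoids.

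Finally, we compute $\gamma$ for the example that closes [1], where

$$C=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad b=0.$$

Deng and Yang show that the sharpness constants of the associated weighted-sum problems are unbounded as the weights vary. Since $a_1=-c_2$ and $a_2=-c_1$, system (1) is solvable only for $I=\emptyset$, and then $d=(-1,0)^T$ is a solution. Also $0\in E_w$, because $Cx\ge0$ on $X$. This single direction therefore gives (2) with $\gamma=1$.
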